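# A Superpolynomial Lower Bound on Cubes That Are Locally Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Iteration (PI) on an $n$-state, 2-action Markov Decision Problem (MDP) searches for the sink of an acyclic unique sink orientation (AUSO) of the $n$-cube. Finding the sink of a general AUSO was recently shown to need $n^{\Omega(\log n)}$ vertex evaluations. The AUSOs of MDPs are special, however: for example, they satisfy the Holt-Klee conditions. We show that no local property of MDPs suffices for a polynomial bound. For every fixed $\varepsilon\in(0,1)$, we construct AUSOs that agree, on each Hamming ball of radius $n^{1-\varepsilon}$, with some $n$-state MDP that depends on the ball. In particular, all their faces of dimension at most $n^{1-\varepsilon}$ satisfy the Holt-Klee conditions. On these AUSOs, every randomised algorithm that sees only edge directions needs $n^{\Omega(\log n)}$ queries, even if each query reveals a whole ball of that radius. The result concerns AUSOs; it is not a lower bound for MDPs themselves.

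## 1 Introduction

Policy Iteration [Howard, 1960] repeatedly evaluates a policy and switches some of its improvable states. A *strong* bound on the number of evaluations depends only on the numbers of states and actions. With two actions, the policies are the vertices of a cube, and the improving switches form an AUSO. Many strong bounds [Mansour and Singh, 1999; Kalyanakrishnan et al., 2016; Taraviya and Kalyanakrishnan, 2019] are derived from this structure. Baligács et al. [2026] have now shown that the structure cannot yield a polynomial bound for any algorithm.

A natural response is to use more of what we know about MDPs, and there is evidence that small faces carry useful information. Taraviya and Kalyanakrishnan [2019] found that exactly one 4-dimensional AUSO, up to isomorphism, makes Howard's PI perform 8 evaluations. That AUSO cannot come from an MDP, since one of its 3-dimensional faces violates the Holt-Klee conditions. The effect can be much larger. The Random-Facet algorithm needs superpolynomial time on the cubes of Matoušek [1994], but only quadratic time on those among them that satisfy the Holt-Klee conditions [Gärtner, 2002]. One might therefore hope that hard AUSOs always give themselves away on some small face.

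We show that they do not. We grant the analyst every property of MDPs that can be checked within Hamming distance $n^{1-\varepsilon}$ of a policy, whether or not the property has been discovered. We also allow the algorithm to inspect such a neighbourhood in a single step. The number of steps needed remains $n^{\Omega(\log n)}$.

Section 2 gives definitions, and Section 3 states the result and places it in context. Section 4 develops our main tool, which turns certain decision trees into AUSOs that are locally MDPs. Section 5 constructs a random tree of this kind, and Section 6 proves the lower bound.

## 2 Policy Iteration and Cube Orientations

Let $[x]=\{1,\dots,x\}$. Our MDPs have decision states $[n]$, actions $\{0,1\}$, a discount factor $\gamma\in(0,1)$, and one additional absorbing state with zero reward. A policy is a vector $\pi\in\{0,1\}^n$, with value function $V^\pi$ and action value function $Q^\pi$. State $s$ is *improvable* if $Q^\pi(s,1-\pi(s))>Q^\pi(s,\pi(s))$.

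In the absence of ties, direct an edge from $\pi$ to each policy obtained by switching one improvable state. The resulting orientation of the cube is acyclic, and every face has exactly one sink; that is, it is an AUSO. We use the words "policy" and "improvable" for arbitrary AUSOs too.

The linear program of an MDP has a combinatorial cube as its feasible region, and its objective induces the orientation above. Holt and Klee [1999] proved that if a linear function is non-constant on every edge of a $d$-polytope, then there are $d$ internally vertex-disjoint monotone paths from source to sink. The *Holt-Klee conditions* require this of every face. Appendix A shows an AUSO that violates them.

The *ball* of radius $w$ around $\pi$ consists of the policies that differ from $\pi$ in at most $w$ states.

**Definition 1.** *An MDP* agrees *with an AUSO at $\pi$ if it has no ties at $\pi$ and has the same improvable states there. An AUSO of the $n$-cube is* $w$-locally an MDP *if, for every ball of radius $w$ and every $\gamma\in(0,1)$, some MDP with $n$ decision states and discount factor $\gamma$ agrees with it at every policy of the ball.*

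A face of dimension at most $w$ lies in a ball of radius $w$. In an AUSO that is $w$-locally an MDP, such a face is therefore oriented like a face of an MDP's linear program, and it satisfies the Holt-Klee conditions.

**Definition 2.** *A* ball query *of radius $w$ names a policy, and returns the improvable states of every policy in the ball of radius $w$ around it.*

An ordinary evaluation is a ball query of radius $0$. We place no limit on an algorithm's memory or computation, and it may query any policy.

## 3 Related Work and Contribution

Lower bounds on MDPs are known for particular variants of PI [Melekopoglou and Condon, 1994; Fearnley, 2010] and for restricted classes of rules [Disser et al., 2026]. The query model on cubes is due to Szabó and Welzl [2001]. For general AUSOs, Schurr and Szabó [2004] proved an $\Omega(n^2/\log n)$ bound for deterministic algorithms, and Baligács et al. [2026] proved $n^{\Omega(\log n)}$ for randomised algorithms. The best upper bound is $\exp(\sqrt{(2+o(1))n})$ [Hansen and Zwick, 2026].

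Neither of these general lower bounds ensures that the hard orientations resemble MDPs. The adversary of Schurr and Szabó can be forced to violate the Holt-Klee conditions [Borzechowski and Weber, 2023]. Baligács et al. note that their instances need not be realisable. Realisability provably lowers the query complexity of Matoušek-type orientations [Weber and Widmer, 2022]. To our knowledge, no superpolynomial lower bound for all algorithms was known even for AUSOs whose 3-dimensional faces satisfy the Holt-Klee conditions.

Our main result is the following.

**Theorem 3.** *There is a constant $R_0$ such that the following holds whenever $n\ge R\ge R_0$. Let $w=\lfloor n/R\rfloor$. There is a distribution over AUSOs of the $n$-cube, each of which is $w$-locally an MDP, on which every randomised algorithm making at most*
$$2^{(\log_2R)^2/2000}$$
*ball queries of radius $w$ has probability at most $1/R$ of querying a ball that contains the sink.*

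An algorithm that identifies the sink can query it with one more query. Taking $R=n^\varepsilon$ gives the following.

**Corollary 4.** *Fix $\varepsilon\in(0,1)$. Every randomised algorithm needs $n^{\Omega(\log n)}$ evaluations in expectation to find the sink of some AUSO that is $\lfloor n^{1-\varepsilon}\rfloor$-locally an MDP. In particular, this bound holds for AUSOs whose faces of dimension at most $n^{1-\varepsilon}$ satisfy the Holt-Klee conditions.*

The corollary covers every variant of PI that decides on the basis of improvable states alone, including the Howard, randomised and batch-switching variants. By Theorem 3, the bound persists if a step may optimise exactly over any $n^{1-\varepsilon}$ states. Taking $\log_2R=(\log_2n)^{2/3}$ gives a superpolynomial bound at radius $n^{1-o(1)}$.

The amplification scheme in Sections 5 and 6 is adapted from Baligács et al. [2026]. It hides many random blocks behind an easier instance, and gains a polynomial factor per level at the cost of a constant factor in outdegree. We cannot use their theorem as a black box, since our instances and our oracle both differ from theirs, so we prove all that we need. What is new is the replacement of faces by tests with separated thresholds, the local realisation of these tests by MDPs, and the extension to ball queries. Using numbers of widely separated magnitudes is a standard device in constructions for PI. Lemma 9 is in the spirit of the known link between MDPs and hidden Minkowski matrices.

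## 4 Test Trees

Fix integers $w,r\ge1$, and partition the states into *groups* $C_1,\dots,C_m$. For $c\in[m]$ and $u\in\{0,1\}$, let
$$d_\pi(c,u)=|\{s\in C_c:\pi(s)\ne u\}|.$$
In our orientations, all the states of a group prefer the same action. That action is selected by a decision tree which reads the counts $d_\pi$.

### 4.1 From Trees to AUSOs

**Definition 5.** *A* test *is a triple $(B,u,\theta)$, where $B\subseteq[m]$, $u\in\{0,1\}^B$, and $\theta_1,\dots,\theta_r$ are non-negative integers. A policy $\pi$* fails *the test if there are $c_1<\dots<c_r$ in $B$ with*
$$d_\pi(c_i,u(c_i))>\theta_i\quad\text{for all }i\in[r],$$
*and* passes *it otherwise. A test $(B',u',\theta')$* relaxes *$(B,u,\theta)$ if $B'\subseteq B$, $u'=u|_{B'}$, and $\theta'_i\ge\theta_i+2w$ for all $i$.*

Relaxation is transitive. If $\pi$ fails a relaxation of a test, then every policy within distance $2w$ of $\pi$ fails the test itself.

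**Definition 6.** *A* test tree *is a finite binary decision tree with a test at each internal node and a* target *$a\in\{0,1\}^m$ at each leaf. A leaf* respects *a node with test $(B,u,\theta)$ if $a|_B=u$. The tree is* sound *if, whenever a leaf does not respect an ancestor $\nu$, the path to that leaf takes the fail branch both at $\nu$ and at a later node whose test relaxes that of $\nu$.*

Let $a_\pi$ be the target of the leaf that $\pi$ reaches. We declare $s\in C_c$ improvable at $\pi$ if and only if $\pi(s)\ne a_\pi(c)$.

**Lemma 7.** *A sound test tree defines an AUSO.*

*Proof.* Rank the leaves so that, at every node, those on the pass side rank above those on the fail side. We claim that if the leaf of $\pi$ ranks below that of $\pi'$, then for some $c$ and some $s\in C_c$,
$$\pi(s)\ne\pi'(s)=a_\pi(c)=a_{\pi'}(c).\tag{1}$$

Let the two paths separate at $\nu$, with test $(B,u,\theta)$. Then $\pi'$ passes $\nu$, so its leaf respects $\nu$. Let $\nu'$ be the last node that $\pi$ fails among $\nu$ and the later nodes whose tests relax that of $\nu$. By soundness and transitivity, the leaf of $\pi$ respects $\nu'$.

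Take groups $c_1<\dots<c_r$ showing that $\pi$ fails $\nu'$. Since $\pi'$ passes $\nu$, some $c=c_i$ satisfies $d_{\pi'}(c,u(c))\le\theta_i<d_\pi(c,u(c))$. Hence some $s\in C_c$ has $\pi(s)\ne\pi'(s)=u(c)$. Both targets equal $u(c)$ at $c$, which proves (1).

Now consider an edge of the cube. If its ends reach different leaves, then by (1) both ends direct it towards the higher leaf. If they reach the same leaf, both direct it towards that leaf's target. Thus the orientation is well defined and acyclic, and every face has a sink.

Finally, given two distinct policies, one of them is improvable at a state where they differ. This follows from (1) if their leaves differ, and is immediate otherwise. Hence no face has two sinks. □

### 4.2 From Trees to MDPs

Fix a ball $\Omega$ of radius $w$. A node *splits* $\Omega$ if, among the policies of $\Omega$ that reach it, some pass and some fail.

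**Lemma 8.** *In a sound tree, if $\nu$ splits $\Omega$ and $\pi\in\Omega$ reaches $\nu$, then the leaf of $\pi$ respects $\nu$.*

*Proof.* Otherwise $\pi$ fails a relaxation of the test at $\nu$. Since $\Omega$ has diameter at most $2w$, every policy of $\Omega$ then fails that test, a contradiction. □

Next we show that any linear system with sufficiently weak feedback describes the advantages of an MDP. Consider variables $\xi_i$ indexed by the states and by some auxiliary indices. Fix a *base action* $b_s$ for each state $s$. Let $\xi^\pi$ be obtained from $\xi$ by setting to zero the entries of those states at which $\pi(s)=b_s$. We write $|M|$ for the entrywise absolute value of a matrix $M$.

**Lemma 9.** *Suppose that $|M|$ has spectral radius less than $\gamma/(8n)$. Then, for every vector $q$ and policy $\pi$, the system $\xi=q+M\xi^\pi$ has a unique solution. Moreover, there is an MDP with discount factor $\gamma$ in which, for all $\pi$ and $s$, the difference $Q^\pi(s,b_s)-Q^\pi(s,1-b_s)$ has the sign of $\xi_s$.*

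*Proof.* Put $\delta=\gamma/(8n)$. The positive vector $x=\sum_{j\ge0}(|M|/\delta)^j\mathbf 1$ satisfies $|M|x\le\delta x$. After dividing each $\xi_i$ by $x_i$, we may assume that $\|M\|_\infty\le\delta$. Uniqueness follows.

Eliminating the auxiliary variables leaves a system on the states alone, $\xi=q'+M'\xi^\pi$. Here $q'$ and $M'$ do not depend on $\pi$, and $\|M'\|_\infty\le\delta+\delta^2/(1-\delta)\le2\delta$.

Let $J$ be the $n\times n$ matrix with all entries $1/n$, and let $\beta=\gamma/2$. Put $E=M'(\mathrm{Id}-\beta J)$. Then $\|E\|_\infty\le4\delta=\beta/n$, so $\beta J+E$ is non-negative and has row sums at most $\gamma$. Define the actions at state $s$ as follows.

- Action $b_s$ has reward $0$, and its transition probabilities are row $s$ of $J/2$.
- Action $1-b_s$ has reward $-q'_s$, and its transition probabilities are row $s$ of $(\beta J+E)/\gamma$.

In both cases the remaining probability goes to the absorbing state.

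Let $\Delta_s=Q^\pi(s,b_s)-Q^\pi(s,1-b_s)$. Then $\Delta=q'-EV^\pi$ and $V^\pi=\beta JV^\pi-\Delta^\pi$. Substituting gives $\Delta=q'+M'\Delta^\pi$, so $\Delta=\xi$. □

A *comparison* is a triple $(\nu,c,i)$, where $\nu$ has test $(B,u,\theta)$, $c\in B$ and $i\in[r]$. It asks whether $d_\pi(c,u(c))>\theta_i$. It is *live* if $\nu$ splits $\Omega$ and the answer is not constant on $\Omega$. The tree is *read-once on $\Omega$* if no group occurs in two live comparisons.

**Theorem 10.** *If a sound test tree is read-once on $\Omega$, then for every $\gamma\in(0,1)$, some MDP with discount factor $\gamma$ agrees with its AUSO throughout $\Omega$.*

*Proof.* We simplify the tree to a branching program, and then pass a signal through the program in such a way that the correct leaf dominates.

*The program.* A test can be evaluated by scanning $B$ in increasing order, greedily looking for $c_1$, then $c_2$, and so on. This scan is a branching program whose vertices are the comparisons $(\nu,c,i)$. Delete the nodes of the tree that $\Omega$ does not reach, and bypass the nodes that do not split $\Omega$. Replace each remaining internal node by its scan, and bypass the comparisons that are constant on $\Omega$.

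We obtain a rooted acyclic graph whose internal vertices, called *gates*, are live comparisons. Number the gates $1,\dots,G$ in topological order. Gate $g$ has a group $c_g$, an action $u_g$ and a threshold $\theta_g$. A policy follows its *far* arc if $d_\pi(c_g,u_g)>\theta_g$, and its *near* arc otherwise. Every $\pi\in\Omega$ follows a path to its own leaf. The groups $c_g$ are distinct, and by Lemma 8,
$$a_\pi(c_g)=u_g\quad\text{for every gate $g$ on the path of }\pi.\tag{2}$$

*The system.* Give the states of group $c_g$ the base action $u_g$, and give all other states the base action $0$. For a group $c$ and a leaf $\ell$, let $\chi_{c\ell}=1$ if the target of $\ell$ at $c$ is the base action, and $\chi_{c\ell}=-1$ otherwise. For a large parameter $\tau$, put
$$e_g=(10n)^{G+1-g},\qquad K_g=\tau^{e_g},\qquad\eta_g=\tau^{-3ne_g}.$$

Introduce an auxiliary variable $X_\alpha$ for each gate or leaf $\alpha$, and abbreviate $Y_c=\sum_\ell\chi_{c\ell}X_\ell$. For the states we impose
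$$\xi_s=X_g+(K_g-1)\sum_{s'\in C_{c_g},\,s'<s}\xi^\pi_{s'}\quad\text{if }s\in C_{c_g},$$
and $\xi_s=Y_c$ if $s$ lies in a group $c$ that has no gate. We set $X_\alpha$ equal to the sum of the following terms:

- $1$, if $\alpha$ is the root;
- $X_g$, for each near arc $g\to\alpha$;
- $K_g^{-\theta_g-1/2}\big(X_g+(K_g-1)\sum_{s\in C_{c_g}}\xi_s^\pi\big)$, for each far arc $g\to\alpha$;
- the *feedback* term $\eta_\alpha Y_{c_\alpha}$, if $\alpha$ is a gate.

This system has the form required by Lemma 9. Below, asymptotic notation refers to $\tau\to\infty$ with everything else fixed.

Consider the weighted digraph of $|M|$. Every cycle uses a feedback arc. A path that starts at $X_g$ and avoids feedback arcs gains a factor $O(K_h^n)$ at each gate $h\ge g$ that it visits, and so has weight $O(\tau^{10ne_g/9})$. Multiplied by $\eta_g$, this tends to $0$. Hence the weight of every cycle tends to $0$, and so do all non-leading coefficients of the characteristic polynomial of $|M|$. Thus Lemma 9 applies for large $\tau$.

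*The signs.* Fix $\pi\in\Omega$, with leaf $\ell^\star$. We must show that $\xi_s$ has sign $\chi_{c\ell^\star}$ for every $s\in C_c$.

Within the group of gate $g$, each state that does not take its base action multiplies the running sum by $K_g$. So every $\xi_s$ in this group is a positive multiple of $X_g$. For the same reason, the far arc of $g$ contributes $K_g^{d_\pi(c_g,u_g)-\theta_g-1/2}X_g$. Call this coefficient the weight of the far arc, and give near arcs weight $1$. The arc selected by $\pi$ at $g$ has weight at least $1$, and at least $K_g^{1/2}$ times the weight of the other arc.

Let $W(\alpha,\alpha')$ be the sum, over all paths from $\alpha$ to $\alpha'$, of the product of their arc weights. Then
$$X_\alpha=W(\mathrm{root},\alpha)+\sum_hW(h,\alpha)\,\eta_hY_{c_h}.\tag{3}$$
Let $S$ be the weight of the path of $\pi$. We use two estimates.

1. A path from the root that first leaves the path of $\pi$ at gate $h$ has weight at most $S\tau^{-e_h/2}\tau^{e_h/9}=S\tau^{-7e_h/18}$.
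2. For all $\alpha$, we have $W(h,\alpha)\eta_h=O(\tau^{-17ne_h/9})$.

Applying these estimates to (3) at the leaves gives
$$X_\ell=S\,(\mathbf 1[\ell=\ell^\star]+o(1))+o\big(\max_{\ell'}|X_{\ell'}|\big).$$
Consequently $Y_c=S(\chi_{c\ell^\star}+o(1))$ for every $c$. This settles the groups without a gate.

For a gate $g$ and any $h<g$, we have $\eta_g\ge\tau^{-3e_h/10}$. The second estimate and (3) therefore give
$$X_g=W(\mathrm{root},g)+\eta_gS(\chi_{c_g\ell^\star}+o(1)).$$
If $g$ is on the path of $\pi$, then $\chi_{c_g\ell^\star}=1$ by (2), and $X_g>0$. Otherwise, every path from the root to $g$ leaves the path of $\pi$ at some $h<g$. Since $7/18>3/10$, the first estimate gives $W(\mathrm{root},g)=o(\eta_gS)$, so $X_g$ has sign $\chi_{c_g\ell^\star}$.

As $\Omega$ is finite, one sufficiently large $\tau$ works for all of it. □

## 5 A Random Test Tree

### 5.1 Construction

Given $n\ge R\ge R_0$, set
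$$L=\Big\lfloor\frac{\log_2R}{64}\Big\rfloor,\quad\kappa=16^{2L},\quad m=\kappa^4,\quad r=8\kappa,\quad k_\lambda=\frac{\kappa}{16^\lambda}\ \ (0\le\lambda\le L).$$
We take $R_0$, and hence $L$, large enough for the numerical inequalities below. Since $n\ge wR\ge wm^2$, we can choose $m$ groups of at least $wm$ states each.

We describe the tree as a process that reads $\pi$. It maintains a target $v$, initially $0^m$; a *ground set* $I$, initially $[m]$; and a collection of *watched* blocks, initially empty.

The process makes *sweeps* $L,L-1,\dots,0$. Sweep $\lambda\ge1$ has $k_\lambda+1$ steps, and sweep $0$ has one step. In total there are $H\le\kappa$ steps, which we also number consecutively from $1$ to $H$.

A new *epoch* begins at the start of each sweep, and after each pass in item 3 below. The *history* is the set of steps at which such passes have occurred so far. An epoch is identified by its sweep and its history, and each possible epoch has its own independent random *seed*. The seed gives every group $c$ an independent uniform bit $u(c)$. If the epoch begins after step $j_0$ of sweep $\lambda\ge1$, with $j_0=0$ at the start of the sweep, the seed also gives every group an independent uniform *label* in $\{j_0+1,\dots,2k_\lambda\}$.

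Each step has a *block* $D\subseteq I$, defined using the current seed. At step $j\le k_\lambda$ of sweep $\lambda\ge1$, it consists of the groups of $I$ with label $j$. At step $k_\lambda+1$, it consists of those with label greater than $k_\lambda$. In sweep $0$, it is all of $I$. A group of a block *survives* for as long as its entry in $v$ has not changed since the block was written. A step proceeds as follows.

1. **Check.** For each watched block in turn, let $B$ consist of its surviving groups, excluding those $c\in D$ with $u(c)\ne v(c)$. Test $B$ with the values $v|_B$. If $\pi$ passes, halt and output $v$.
2. **Write.** Set $v(c)=u(c)$ for all $c\in D$.
3. **Branch.** If this is step $j\le k_\lambda$ of a sweep $\lambda\ge1$, test $D$ with the values $u|_D$. If $\pi$ passes, remove from $I$ all groups with label at most $j$, and begin a new epoch.

When a sweep $\lambda\ge1$ ends, the tested blocks of its last epoch become watched. All of these blocks were failed. After sweep $0$, the process outputs $v$.

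Observe that a completed sweep writes each group of its initial ground set exactly once. In particular, its blocks are disjoint.

It remains to specify the thresholds. The *level* of a test is the sweep in which the block concerned was written. List all tuples $(\lambda,t,p,i)$ with $0\le\lambda\le L$, $t\in[H]$, $0\le p<H$ and $i\in[r]$. Sort them lexicographically, with $\lambda$ decreasing and the other entries increasing. Assign the value $3wz$ to the $z$-th tuple. A test of level $\lambda$ made at step $t$ takes as $\theta_i$ the value of $(\lambda,t,p,i)$, where $p$ is the last step in the current history, or $0$ if the history is empty.

Let $\vartheta_\lambda$ be the smallest value with first entry $\lambda$, and let $\Theta$ be the largest value overall. Since $\Theta\le24w(L+1)\kappa^3$, we have
$$2\Theta+2w<wm.\tag{4}$$
By the ordering,
$$\text{every threshold of level $\lambda\ge1$ is at most }\vartheta_{\lambda-1}-3w.\tag{5}$$

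### 5.2 The Tree Is Locally an MDP

**Lemma 11.** *For every choice of seeds, the tree is sound.*

*Proof.* A passed check leads directly to a leaf that respects it. A passed block leaves the ground set, and is never written again.

Now consider a failed test, and suppose that the entry of one of its groups is subsequently changed. The block concerned must then be watched at the time of the change. Indeed, no block is rewritten within its own sweep, and blocks from earlier epochs of that sweep have left the ground set. So the first such change is preceded, in the same step, by a failed check of this block.

This check uses a subset of the groups of the original test, with the same values. It has the same level and belongs to a later step, so its thresholds are larger by at least $3w$. It therefore relaxes the original test. □

To establish the read-once property, we need to keep nearby policies from passing two different blocks at the same step. Two blocks *conflict* at a group if both contain it and they assign it opposite bits. Let $\mathcal G$ be the event that, at every branching step, the blocks belonging to any two distinct histories conflict at $2r$ or more groups.

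**Lemma 12.** $\mathbb P\{\mathcal G\}\ge1/2$.

The proof is a union bound, given in Appendix B.

**Lemma 13.** *If $\mathcal G$ holds, the tree is read-once on every ball of radius $w$.*

*Proof.* Let $\Omega$ have centre $\pi_0$. Suppose that $(\nu,c,i)$ and $(\nu',c,i')$ are live, with actions $u,u'$ and thresholds $\theta,\theta'$, respectively. Then
$$|d_{\pi_0}(c,u)-\theta|\le w\quad\text{and}\quad|d_{\pi_0}(c,u')-\theta'|\le w.$$
If $u\ne u'$, then $|C_c|\le2\Theta+2w$, contrary to (4). So $u=u'$ and $|\theta-\theta'|\le2w$, which forces $\theta=\theta'$. Hence $i=i'$, and the two nodes have the same level, the same step, and the same last pass $p$.

Suppose that their histories differ. Both nodes are reached by $\Omega$, so two policies $\pi,\pi'\in\Omega$ pass blocks at step $p$ after different histories. A policy that passes a block has count greater than $\Theta$ at fewer than $r$ of its groups. By $\mathcal G$, there are therefore a group $c'$ and a bit $u''$ with $d_\pi(c',u'')\le\Theta$ and $d_{\pi'}(c',1-u'')\le\Theta$. Then $\pi$ and $\pi'$ differ in at least $wm-2\Theta>2w$ states, which is impossible.

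So the histories are equal. For a given step and history, distinct tests of the same level concern disjoint blocks. Both our tests contain $c$, and so $\nu=\nu'$. □

By Lemmas 7, 11 and 13 and Theorem 10, the tree defines an AUSO that is $w$-locally an MDP whenever $\mathcal G$ holds.

## 6 Lower Bound

In this section the seeds are unconditioned. We use the following Chernoff bound: a sum of independent indicators with mean at least $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

Fix a level $\lambda$, a history for the sweeps that precede sweep $\lambda$, and a set $I\subseteq[m]$. The corresponding *$\lambda$-process* starts at sweep $\lambda$ with ground set $I$ and with no watched blocks. It uses the same seeds and thresholds as the corresponding part of the tree, and outputs a target on $I$. Its first sweep has no checks and overwrites all of $I$, so earlier values of $v$ are irrelevant. A query to a $\lambda$-process returns its outputs on all the policies of a ball of radius $w$.

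**Definition 14.** *A group $c\in I$ is a* witness *for $\pi$ in a $\lambda$-process if the bit $u$ written to $c$ in sweep $\lambda$ is never changed afterwards, and $d_\pi(c,u)>\vartheta_\lambda$. The policy $\pi$ is* safe *if it has at least $rk_\lambda/2$ witnesses.*

**Lemma 15.** *If $\lambda\ge1$ and $\pi$ fails at least $k_\lambda/2$ of the blocks of sweep $\lambda$, then $\pi$ is safe in the $\lambda$-process.*

*Proof.* Consider a failed block, and let $B$ be the set of its groups that survive when the process halts. Either $B$ is the whole block, or $B$ is the set checked for this block in the last completed step. In both cases $\pi$ has failed a test of level $\lambda$ on $B$, so $B$ contains $r$ witnesses. The blocks are disjoint, and the lemma follows. □

The next lemma is the core of the bound. As long as the queried policies are safe one level down, the blocks of the current epoch have no effect on the answers. The algorithm must therefore work through the epochs one after another. Define
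$$q_0=1,\qquad q_\lambda=\frac{k_\lambda}{2}\,q_{\lambda-1},\qquad p_\lambda=(\lambda+1)\,2^{k_1+\dots+k_\lambda}e^{-\kappa}.$$

**Lemma 16.** *Consider a $\lambda$-process with $|I|\ge m4^{\lambda-L}$, and a deterministic algorithm that makes $q_\lambda$ queries to it. With probability at least $1-p_\lambda$, every policy in every queried ball is safe.*

*Proof.* We use induction on $\lambda$. Note that $|I|\ge\kappa^{15/4}$ throughout.

For $\lambda=0$, the centre $\pi_0$ of the only query is independent of the seed. Each group of $I$ independently has $d_{\pi_0}(c,u(c))\ge wm/2$ with probability at least $1/2$. By (4), such a group is a witness for every policy of the ball. Except with probability $e^{-|I|/16}\le e^{-\kappa}$, there are at least $|I|/4\ge rk_0/2$ such groups.

Now let $\lambda\ge1$ and $k=k_\lambda$. The epochs of sweep $\lambda$ correspond to subsets of $[k]$, recording the passes made in this sweep. The *depth* of an epoch is the size of its subset. The ground set $I_\sigma$ of an epoch $\sigma$ is determined by the seeds of its ancestors. Let $P_\sigma$ be the $(\lambda-1)$-process on $I_\sigma$ that corresponds to $\sigma$ being the last epoch of the sweep. The processes $P_\sigma$ use disjoint sets of seeds, none of which belongs to sweep $\lambda$.

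*A simulated oracle.* Divide the queries into phases $i=0,\dots,k/2-1$, each consisting of $q_{\lambda-1}$ queries. In phase $i$, answer for a policy $\pi$ as follows.

- If $\pi$ finishes sweep $\lambda$ in an epoch of depth less than $i$, return the true output.
- Otherwise $\pi$ enters an epoch $\sigma$ of depth $i$. Return the bits already written on $I\setminus I_\sigma$, together with the output of $P_\sigma$ on $I_\sigma$.

Run the algorithm against this oracle. Up to the end of phase $i$, its run depends only on the seeds of the sweep-$\lambda$ epochs of depth less than $i$, and on the processes $P_\sigma$ of depth at most $i$.

*Bad events.* For each epoch $\sigma$ of depth $i<k/2$, we define three events of the simulated run.

(a) *$|I_\sigma|<|I|/4$.* Each group of $I$ belongs to $I_\sigma$ independently, with probability at least $1/2$. So this event has probability at most $e^{-|I|/16}$.

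(b) *Event (a) does not occur, and a ball queried in phase $i$ contains a policy that is unsafe in $P_\sigma$.* Condition on all the seeds outside $P_\sigma$. Earlier phases do not depend on $P_\sigma$, so phase $i$ is then a deterministic algorithm making $q_{\lambda-1}$ queries to $P_\sigma$. By induction, this event has probability at most $p_{\lambda-1}$.

To define the third event, suppose that neither (a) nor (b) occurs. Classify the policies in each ball of phase $i$ by their final history in $P_\sigma$ and by the number of steps that they complete there. There are at most $(H+1)2^H$ classes per ball, and all the policies of a class produce the same sequence of writes. Take the lexicographically first policy of each class, and let $F$ be its set of witnesses in $P_\sigma$. Then $|F|\ge rk_{\lambda-1}/2=8rk$. Call a group $c\in F$ *matched* if its bit in the seed of $\sigma$ equals the bit written to it in sweep $\lambda-1$.

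(c) *For some such $F$, some tested block of $\sigma$ contains fewer than $r$ matched groups of $F$.* The seed of $\sigma$ is independent of the run through phase $i$ and of all these sets $F$. Each group of $F$ is independently matched and placed in a given block with probability at least $1/(4k)$, so the expected number of such groups is at least $2r$. Hence this event has probability at most
$$q_{\lambda-1}(H+1)2^H\,k\,e^{-r/4}\le\kappa^{L+1}(\kappa+1)2^\kappa e^{-2\kappa}.$$

The bounds for (a) and (c) sum to at most $e^{-\kappa}$. There are at most $2^k$ epochs, so some bad event occurs with probability at most $2^k(p_{\lambda-1}+e^{-\kappa})\le p_\lambda$.

*The simulation is exact.* Suppose that no bad event occurs. Let $\pi$ lie in a ball of phase $i$, and suppose that it enters an epoch $\sigma$ of depth $i$. Take the set $F$ for the class of $\pi$. The representative of this class is within distance $2w$ of $\pi$. So at every matched group of $F$, the count of $\pi$ with respect to the seed bit of $\sigma$ exceeds $\vartheta_{\lambda-1}-2w$. By (5), it exceeds every threshold of level $\lambda$.

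Each tested block of $\sigma$ contains at least $r$ such groups. Thus $\pi$ fails all these blocks, and $\sigma$ is its last epoch in sweep $\lambda$.

The true process now runs $P_\sigma$, with additional checks for the blocks of $\sigma$. The matched groups of $F$ survive every step that $P_\sigma$ completes, since sweep $\lambda-1$ rewrites them with the same bits and they never change afterwards. So $\pi$ fails the additional checks in all those steps. If $P_\sigma$ halts at a check, then an additional check in that same step can only produce the same output. Hence the simulated answer is the true one.

It follows, query by query, that the simulated and true runs coincide. Every policy in a ball of phase $i$ passes at most $i<k/2$ blocks of sweep $\lambda$, and so is safe by Lemma 15. □

Our main theorem now follows.

*Proof of Theorem 3.* Draw the seeds conditioned on $\mathcal G$. By Section 5.2, every AUSO so obtained is $w$-locally an MDP.

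The whole tree is the $L$-process on $[m]$, and its outputs determine the answers to ball queries. A safe policy differs from its target at a witness, so it is not the sink. Fix the random choices of the algorithm. By Lemmas 12 and 16, its first $q_L$ queried balls contain the sink with probability at most
$$2p_L\le2(L+1)2^{\kappa/15}e^{-\kappa}\le1/R.$$
The same bound holds after averaging over those choices. Finally,
$$q_L\ge(16^L/2)^L\ge2^{3L^2}\ge2^{(\log_2R)^2/2000}$$
for $R\ge R_0$. □

## 7 Conclusion

The $n^{\Omega(\log n)}$ barrier for AUSOs persists when every neighbourhood of radius $n^{1-\varepsilon}$ is required to come from an MDP. Consequently, no list of forbidden faces of dimension at most $n^{1-\varepsilon}$ can, together with the AUSO property, prove a polynomial bound for a variant of PI that sees only improvable states. A proof of such a bound would have to use a property of MDPs that cannot be checked within that radius.

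Two limitations should be stated. First, different balls are realised by different MDPs, so we obtain no lower bound on any single MDP. Second, we establish the Holt-Klee conditions only for faces of dimension at most $w$. Whether imposing them on all faces allows the sink to be found with polynomially many evaluations remains open.

# Appendices

## A AUSO Instance from Section 2

On the 3-cube, let the three states prefer the actions $1$, $\pi(1)$ and $\pi(2)$, respectively. Each preference depends only on earlier states, so the orientation is an AUSO. Its source is $010$ and its sink is $111$.

The out-neighbours of the source are $110$, $011$ and $000$. From $000$, the only way forward is $000\to100\to110$. Thus every path from source to sink meets $110$ or $011$, and the Holt-Klee conditions fail.

In this example, state 2 influences state 3 on both sides of an edge that reverses the preference of state 2. The gap between a test and its relaxations rules out this behaviour in our construction (Lemma 8).

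## B Proof from Section 5

*Proof of Lemma 12.* Fix step $j\le k_\lambda$ of a sweep $\lambda\ge1$, two distinct histories preceding it, and a group $c$.

Along a fixed history, define the *final label* of $c$ in a sweep $\mu$ as follows. Start with its label in the first epoch of the sweep. After a pass at step $j'$ of the sweep, replace the label by that of the new epoch if it exceeds $j'$. The final label is uniform on $[2k_\mu]$.

The group $c$ belongs to the block under consideration if its final label exceeds $k_\mu$ in every sweep $\mu>\lambda$, and equals $j$ in sweep $\lambda$. Write $A_\mu$ for the set of labels so required in sweep $\mu$. We claim that, in each sweep, both histories meet the requirement with probability at least $(|A_\mu|/(2k_\mu))^2$.

In sweeps before the histories separate, the two final labels are equal. In sweeps after they separate, the two final labels are independent. The claim holds in both cases. In the remaining sweep, suppose that they separate at its step $j_0$. Every label in $A_\mu$ exceeds $j_0$. Given that the common label exceeds $j_0$, the two final labels are independent and uniform on $\{j_0+1,\dots,2k_\mu\}$. The probability is therefore
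$$\frac{2k_\mu-j_0}{2k_\mu}\left(\frac{|A_\mu|}{2k_\mu-j_0}\right)^2\ge\left(\frac{|A_\mu|}{2k_\mu}\right)^2,$$
as claimed.

Different sweeps use independent seeds. The two blocks take their bits from different epochs, so these bits differ with probability $1/2$. Hence the blocks conflict at $c$ with probability at least
$$4^{-L}\cdot(2\kappa)^{-2}\cdot\tfrac12=\kappa^{-9/4}/8,$$
independently for different groups $c$.

The expected number of conflicts is at least $\kappa^{7/4}/8\ge4r$. By the Chernoff bound, there are fewer than $2r$ conflicts with probability at most $e^{-r/2}=e^{-4\kappa}$. There are at most $H4^H\le\kappa4^\kappa$ choices of a step and two histories. Therefore $\mathcal G$ fails with probability at most $\kappa4^\kappa e^{-4\kappa}\le1/2$. □
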